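# An elementary proof of the oracle inequality for adaptive deconvolution with unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kappus and Mabon gave an oracle inequality for a penalized spectral cutoff estimator in density deconvolution, when the error law is estimated from a noise sample or from repeated measurements. Their argument controls the empirical characteristic function uniformly on the real line and relies on Talagrand's inequality. We prove the same inequality, for the same estimator and penalty and in both models, using only Hoeffding's inequality at one frequency at a time. For an auxiliary sample of size at least two, the constant is explicit and distribution free, and no remainder term is needed. Every positive threshold constant is allowed.

**Keywords.** Adaptive estimation. Deconvolution. Hoeffding's inequality. Model selection. Oracle inequality. Repeated measurements.

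## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a square integrable density $f$, which is to be estimated from

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$

The errors $\varepsilon_j$ are i.i.d. and independent of the $X_j$.

For a known error law, optimal rates go back to Carroll and Hall (1988) and Fan (1991), and a penalized choice of the cutoff is studied in Comte et al. (2006). An unknown error law can be estimated from a sample of pure noise, as in Neumann (1997) and Johannes (2009), or from replicates, as in Delaigle et al. (2008). Adaptive procedures based on a noise sample were given by Comte and Lacour (2011) and, on the circle, by Johannes and Schwarz (2013).

Kappus and Mabon (2013, Theorem 3.1) treat both sampling schemes, with no condition on the rate of decay of the error characteristic function or on the ratio of the sample sizes. Their proof uses one part of the penalty to dominate the error made in estimating the noise, for all cutoffs at once. This calls for bounds that are uniform in the frequency: the weighted maximal inequality of Neumann and Reiß (2009, Theorem 4.1), and two lemmas of Kappus (2014) built on it and on Talagrand's inequality. The events on which these bounds fail are then treated separately.

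The present proof needs none of these steps. Compare the selected cutoff with a fixed cutoff $m$. At frequencies beyond $m$, the conditional mean of the estimator given the noise data is the true Fourier transform times a random factor with bounded moments. We may therefore integrate over *all* those frequencies, wherever the selected cutoff lies, and the expected cost is a constant times the squared bias at $m$. The remaining effects of the noise estimation involve only the fixed cutoff. Moments at a single frequency are thus enough.

Several ingredients come from earlier work.

- Pointwise bounds for the inverse of a thresholded empirical characteristic function are due to Neumann (1997); see also Neumann and Reiß (2009, Section 5). Lemma A.2 is a variant.
- Centring at the conditional mean given the noise sample is borrowed from the line of work of Johannes and Schwarz (2013), Johannes and Loizeau (2021) and Brenner Miguel et al. (2023), which is the closest in strategy. These papers study other estimators and penalties. The last one, for instance, uses Talagrand's inequality, a restricted set of cutoffs, and boundedness and moment conditions.
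- Inequality (8) is a form of the standard comparison for nested models.
- Proposition 5.2 follows the idea of Lemma 6.5 of Kappus and Mabon. Pointwise use of Hoeffding's inequality also appears in Duval and Kappus (2019), for another selection rule and a known error law.

Our contribution is to show that these elementary devices suffice for the whole theorem, including its second penalty term and the repeated measurement model. Apart from Hoeffding's inequality, none of the cited results is used without proof.

Section 2 describes the models and the estimator. Section 3 defines the penalty and states the theorem, and Section 4 draws some consequences of the argument. The proofs are in Section 5, with two pointwise lemmas in the Appendix.

## 2 Statistical model, estimation procedure and risk bound

**Notations.** Write $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$ and $a_+=a\vee0$. The Fourier transform is $h^*(u)=\int e^{iux}h(x)\,dx$. With $d\mu=du/(2\pi)$, Plancherel's formula for the $\mathbb L^2$ norm reads $\|h\|^2=\int|h^*|^2d\mu$. For an integer $m\ge1$, let $I_m=[-\pi m,\pi m]$ and define $f_m$ by $f_m^*=f^*\mathbb 1_{I_m}$. We often omit the argument $u$.

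### 2.1 Statistical model

Let $f_\varepsilon$ and $f_Y$ be the densities of $\varepsilon_1$ and $Y_1$, so that $f_Y^*=f^*f_\varepsilon^*$. The assumptions are those of Kappus and Mabon.

**(A1)** $f_\varepsilon\in\mathbb L^2(\mathbb R)$, and $f_\varepsilon^*$ has no zero.

**(A2)** The law of $\varepsilon_1$ is symmetric.

In the *noise sample model* (NS), assume (A1). Besides (1), one observes copies $\varepsilon_{-1},\dots,\varepsilon_{-M}$ of $\varepsilon_1$, independent of each other and of the $Y_j$. Put $r=1$, $N=n$ and

$$\hat f_Y^*(u)=\frac1n\sum_{j=1}^ne^{iuY_j},\qquad \hat\psi(u)=\frac1M\sum_{j=1}^Me^{iu\varepsilon_{-j}}.$$

In the *repeated data model* (RD), assume (A1) and (A2). Besides (1), one observes $Y_{n+j,k}=X_{n+j}+\varepsilon_{n+j,k}$ for $1\le j\le 2M$ and $k=1,2$. The new signals and errors are copies of $X_1$ and $\varepsilon_1$, and all signals and errors are independent. Put $r=2$, $N=n+M$ and

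$$\hat f_Y^*(u)=\frac1N\Big(\sum_{j=1}^ne^{iuY_j}+\sum_{j=M+1}^{2M}e^{iuY_{n+j,2}}\Big),\qquad \hat\psi(u)=\frac1M\sum_{j=1}^M\cos\big(u(Y_{n+j,1}-Y_{n+j,2})\big).$$

In this model $f_\varepsilon^*>0$, since it is real, continuous, without zeros and equal to $1$ at the origin.

Set $\psi=(f_\varepsilon^*)^r$. In both models, $\hat f_Y^*(u)$ and $\hat\psi(u)$ are averages of $N$ and $M$ i.i.d. variables of modulus at most $1$, with means $f_Y^*(u)$ and $\psi(u)$ respectively. Moreover, $\hat f_Y^*$ is independent of the $\sigma$-field $\mathcal F$ generated by the observations that enter $\hat\psi$.

### 2.2 Estimation procedure and upper bound

Fix $\kappa,\delta>0$ and let

$$w(u)=\big(\log(e+|u|)\big)^{-1/2-\delta}\le1,\qquad k_M(u)=\frac{\kappa}{w(u)}\sqrt{\frac{\log M}{M}}.$$

We take $M\ge2$, so that the threshold $k_M$ is positive. The degenerate case $M=1$ is covered in Remark 5.3. Define

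$$\begin{aligned}
\text{(NS)}\quad&\tilde\psi=\hat\psi\,\mathbb 1\{|\hat\psi|\ge k_M\}+k_M\mathbb 1\{|\hat\psi|<k_M\},&&\tilde f_\varepsilon^*=\tilde\psi,\\
\text{(RD)}\quad&\tilde\psi=\hat\psi\vee k_M,&&\tilde f_\varepsilon^*=\tilde\psi^{1/2}.
\end{aligned}$$

Thus $\tilde\psi=(\tilde f_\varepsilon^*)^r$ and $|\tilde\psi|\ge k_M$. The estimators (14) and (15) of Kappus and Mabon are both given by

$$\hat f_m(x)=\int_{I_m}e^{-iux}\,\hat\theta(u)\,d\mu(u),\qquad \hat\theta=\hat f_Y^*/\tilde f_\varepsilon^*. \tag{2}$$

To bound their risk, put $K=(3+5/\kappa)^6$, $\rho=k_M/(|\psi|\vee k_M)$ and

$$\Delta(m)=\int_{I_m}\frac{w^{-2}}{|f_\varepsilon^*|^2}\,d\mu,\qquad Q(m)=\frac{\Delta(m)}N+\int_{I_m}|f^*|^2\rho^2\,d\mu .$$

**Proposition 2.1.** *In both models, $\mathbb E\|\hat f_m-f_m\|^2\le KQ(m)$ for every $m\geq1$. Hence*

$$\mathbb E\|f-\hat f_m\|^2\le\|f-f_m\|^2+KQ(m).$$

This is a bound of the usual type; compare Comte and Lacour (2011). The two parts of $Q(m)$ come from estimating $f_Y^*$ and $f_\varepsilon^*$.

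## 3 Adaptive estimation procedure

We write the penalties of Kappus and Mabon in a form common to both models. Let

$$\hat\Delta(m)=\int_{I_m}\frac{w^{-2}}{|\tilde f_\varepsilon^*|^2}\,d\mu,\qquad
\hat\Delta^f(m)=\int_{I_m}\frac{w^{-2}|\hat f_Y^*|^2}{|\tilde f_\varepsilon^*|^{2+2r}}\,d\mu,\qquad
\Delta^f(m)=\int_{I_m}\frac{w^{-2}|f^*|^2}{b}\,d\mu,$$

where $b=|\psi|^2$ in (NS) and $b=\psi\,(\psi\vee k_M)$ in (RD). With

$$\lambda(m,D)=\max\Big\{\sqrt{8\log(1+Dm^2)},\ \frac{16\sqrt2}{3\sqrt N}\log(1+Dm^2)\Big\},$$

the empirical penalty $\widehat{\mathrm{pen}}=\widehat{\mathrm{pen}}_1+\widehat{\mathrm{pen}}_2$ and its deterministic counterpart $\mathrm{pen}=\mathrm{pen}_1+\mathrm{pen}_2$ are given by

$$\widehat{\mathrm{pen}}_1(m)=12\lambda^2\big(m,\hat\Delta(m)\big)\frac{\hat\Delta(m)}N,\qquad \widehat{\mathrm{pen}}_2(m)=16\kappa^2\log(Mm)\frac{\hat\Delta^f(m)}M, \tag{3}$$

$$\mathrm{pen}_1(m)=12\lambda^2\big(m,\Delta(m)\big)\frac{\Delta(m)}N,\qquad \mathrm{pen}_2(m)=16\kappa^2\log(Mm)\frac{\Delta^f(m)}M. \tag{4}$$

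For $\mathcal M_n=\{1,\dots,n\}$, the selected cutoff is any measurable choice of

$$\hat m\in\operatorname*{argmin}_{m\in\mathcal M_n}\big\{-\|\hat f_m\|^2+\widehat{\mathrm{pen}}(m)\big\}. \tag{5}$$

**Theorem 3.1.** *Consider the* (NS) *model under* (A1), *or the* (RD) *model under* (A1) *and* (A2). *For all $n\ge1$, $M\ge2$ and $\kappa,\delta>0$, the estimator defined by* (2) *and* (5) *satisfies*

$$\mathbb E\|f-\hat f_{\hat m}\|^2\le 11\Big(3+\frac5\kappa\Big)^6\inf_{m\in\mathcal M_n}\big\{\|f-f_m\|^2+\mathrm{pen}(m)\big\}. \tag{6}$$

Inequalities (23) and (24) of Kappus and Mabon bound the same risk by an unspecified multiple of the same infimum, plus $C(1/N+1/M)$. Both therefore follow from (6). We have not tried to optimize the constant.

The auxiliary results behind the original proof require $\kappa$ to be large enough, and the maximal inequality of Neumann and Reiß is stated for variables with a finite moment of some positive order. Neither condition arises here.

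## 4 Concluding remarks

The proof uses only one lower bound on the empirical penalty, namely

$$\widehat{\mathrm{pen}}(k)\ge16\log\big(1+k^2\hat\Delta(k)\big)\frac{\hat\Delta(k)}N,\qquad k\in\mathcal M_n. \tag{7}$$

This holds already for $\widehat{\mathrm{pen}}_1$, with $96$ in place of $16$. So (6) remains true for any penalty lying between the two sides of (7). In particular, $\widehat{\mathrm{pen}}_2$ may be left out.

The logarithms in the threshold are then unnecessary as well. Take $w\equiv1$ and $k_M=M^{-1/2}$, and select with $\widehat{\mathrm{pen}}_1$ alone. Lemma A.2 holds with $K=8^6$, since $Mk_M^2\ge\log2$. The arguments of Section 5, with the treatment of the second penalty term deleted, give

$$\mathbb E\|f-\hat f_{\hat m}\|^2\le C\inf_{m\in\mathcal M_n}\Big\{\|f-f_m\|^2+\mathrm{pen}_1(m)+\int_{I_m}|f^*|^2\Big(1\wedge\frac1{M|f_\varepsilon^*|^{2r}}\Big)d\mu\Big\}$$

for a numerical constant $C$. In both models, the term due to the unknown noise then carries no logarithmic factor.

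## 5 Proofs

The two models are treated together. All we need to know about $\tilde f_\varepsilon^*$ is in Lemma A.2. It provides random variables $T(u)\ge1$, with $\mathbb E\,T(u)^p\le K$ for each $u$ and $1\le p\le6$, such that

$$\Big|\frac{f_\varepsilon^*}{\tilde f_\varepsilon^*}\Big|\le T,\qquad \Big|\frac{f_\varepsilon^*}{\tilde f_\varepsilon^*}-1\Big|\le T^2\rho,\qquad \hat\rho:=\frac{k_M}{|\tilde\psi|}\le1\wedge T\rho. \tag{$*$}$$

Expectations and integrals are exchanged by Tonelli's theorem.

### 5.1 Proof of Theorem 3.1

Fix $m\in\mathcal M_n$ and put

$$V(k)=\int_{I_k}\frac{|\hat f_Y^*-f_Y^*|^2}{|\tilde f_\varepsilon^*|^2}\,d\mu,\qquad B=\int_{\mathbb R\setminus I_m}\frac{|f_Y^*|^2}{|\tilde f_\varepsilon^*|^2}\,d\mu,\qquad R=\sum_{k\in\mathcal M_n}\big\{4V(k)-\widehat{\mathrm{pen}}(k)\big\}_+ .$$

We claim that

$$H:=\|\hat f_{\hat m}-\hat f_m\|^2\le\widehat{\mathrm{pen}}(m)+4B+R. \tag{8}$$

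Indeed, (5) gives

$$\|\hat f_m\|^2-\|\hat f_{\hat m}\|^2\le\widehat{\mathrm{pen}}(m)-\widehat{\mathrm{pen}}(\hat m).$$

- If $\hat m\le m$, the left side equals $H$ by Plancherel's formula, and (8) follows.
- If $\hat m>m$, the left side equals $-H$, and $H=\int_{I_{\hat m}\setminus I_m}|\hat\theta|^2d\mu\le2V(\hat m)+2B$. Adding $2H$ to both sides gives $H\le\widehat{\mathrm{pen}}(m)+4B+4V(\hat m)-\widehat{\mathrm{pen}}(\hat m)$, and (8) follows again.

The term $B$ does not depend on $\hat m$. Since $f_Y^*=f^*f_\varepsilon^*$, the first inequality in $(*)$ yields

$$\mathbb EB\le\int_{\mathbb R\setminus I_m}|f^*|^2\,\mathbb E[T^2]\,d\mu\le K\|f-f_m\|^2. \tag{9}$$

This step replaces the uniform control of the noise estimator. The other two terms of (8) are bounded by the following results, proved below.

**Lemma 5.1.** *For every $m\ge1$, we have $1/N\le Q(m)\le\mathrm{pen}(m)/16$ and $\mathbb E\,\widehat{\mathrm{pen}}(m)\le5K\,\mathrm{pen}(m)$.*

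**Proposition 5.2.** *We have $\mathbb ER\le106/N$.*

Combining them with (8), (9) and Proposition 2.1, we get

$$\begin{aligned}
\mathbb E\|f-\hat f_{\hat m}\|^2&\le2\,\mathbb E\|f-\hat f_m\|^2+2\,\mathbb EH\\
&\le(2+8K)\|f-f_m\|^2+2KQ(m)+10K\,\mathrm{pen}(m)+212/N\\
&\le(2+8K)\|f-f_m\|^2+(K/8+10K+14)\,\mathrm{pen}(m).
\end{aligned}$$

Both coefficients are at most $11K$, because $K\ge3^6$. As $m$ was arbitrary, (6) follows. □

### 5.2 Proof of Proposition 2.1

Write

$$\hat\theta-f^*=\frac{\hat f_Y^*-f_Y^*}{\tilde f_\varepsilon^*}+f^*\Big(\frac{f_\varepsilon^*}{\tilde f_\varepsilon^*}-1\Big).$$

Given $\mathcal F$, the second term is fixed and the first is centred, with variance at most $1/(N|\tilde f_\varepsilon^*|^2)$. By $(*)$,

$$\mathbb E|\hat\theta-f^*|^2\le\frac{\mathbb E[T^2]}{N|f_\varepsilon^*|^2}+\mathbb E[T^4]\,|f^*|^2\rho^2.$$

Integrating over $I_m$ and using $w\le1$ gives the first claim. The second follows because $f-f_m$ and $\hat f_m-f_m$ are orthogonal. □

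### 5.3 Proof of Lemma 5.1

Let $\ell=\log(Mm)/\log M$. Since $M\ge2$,

$$1\le\ell\le\frac{\log(2m)}{\log2}\le\frac{\log(1+m^2)}{\log 2}.$$

We have $\Delta(m)\ge\mu(I_m)=m\ge1$. Hence $Q(m)\ge1/N$ and

$$\mathrm{pen}_1(m)\ge96\log(1+m^2)\frac{\Delta(m)}N\ge16\ell\,\frac{\Delta(m)}N.$$

Next, $\kappa^2\log(Mm)\,w^{-2}/M=\ell k_M^2$ and $b\le(|\psi|\vee k_M)^2$. So (3) and (4) give

$$\widehat{\mathrm{pen}}_2(m)=16\ell\int_{I_m}|\hat\theta|^2\hat\rho^2\,d\mu,\qquad \mathrm{pen}_2(m)\ge16\ell\int_{I_m}|f^*|^2\rho^2\,d\mu. \tag{10}$$

Thus $\mathrm{pen}(m)\ge16\ell\,Q(m)$, which proves the first claim.

By $(*)$, $|\hat\theta|^2\hat\rho^2\le2|\hat\theta-f^*|^2+2T^2|f^*|^2\rho^2$. With (10) and Proposition 2.1, this gives

$$\mathbb E\,\widehat{\mathrm{pen}}_2(m)\le16\ell\cdot4KQ(m)\le4K\,\mathrm{pen}(m).$$

For $\widehat{\mathrm{pen}}_1$, consider the weighted average

$$\tau=\frac1{\Delta(m)}\int_{I_m}T^2\,\frac{w^{-2}}{|f_\varepsilon^*|^2}\,d\mu\ \ge1.$$

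Then $\hat\Delta(m)\le\tau\Delta(m)$ by $(*)$, and $\mathbb E[\tau^3]\le\sup_u\mathbb E\,T(u)^6\le K$ by Jensen's inequality. The function $\lambda(m,\cdot)$ is increasing. It satisfies $\lambda(m,\tau D)\le\tau\lambda(m,D)$, because $\log(1+\tau x)\le\tau\log(1+x)$ for $x\ge0$. Therefore

$$\mathbb E\,\widehat{\mathrm{pen}}_1(m)\le\mathbb E[\tau^3]\,\mathrm{pen}_1(m)\le K\,\mathrm{pen}_1(m).$$

Adding the two bounds proves the second claim. □

### 5.4 Proof of Proposition 5.2

Let $Z(u)=N|\hat f_Y^*(u)-f_Y^*(u)|^2$ and $t_k=4\log(1+k^2\hat\Delta(k))$. By (7), $\widehat{\mathrm{pen}}(k)\ge4t_k\hat\Delta(k)/N$. Since $w\le1$,

$$\big\{4V(k)-\widehat{\mathrm{pen}}(k)\big\}_+\le\frac4N\int_{I_k}(Z-t_k)_+\,\frac{w^{-2}}{|\tilde f_\varepsilon^*|^2}\,d\mu .$$

Here $t_k$ and $\tilde f_\varepsilon^*$ are $\mathcal F$-measurable, while $Z$ is independent of $\mathcal F$. By Lemma A.1, the conditional expectation of the right side is at most

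$$\frac{64}N\,e^{-t_k/4}\hat\Delta(k)=\frac{64}N\cdot\frac{\hat\Delta(k)}{1+k^2\hat\Delta(k)}\le\frac{64}{Nk^2}.$$

Take expectations, sum over $k$, and use $64\pi^2/6<106$. □

**Remark 5.3 (the case $M=1$).** Here $k_M=0$. In (RD) the denominator may vanish on an interval, so the estimator is not defined in general. In (NS) we have $|\tilde f_\varepsilon^*|=1$, and (8) and Proposition 5.2 hold unchanged. The definitions give directly

$$B\le\|f-f_m\|^2,\qquad\hat\Delta(m)\le\Delta(m),\qquad\mathbb E\hat\Delta^f(m)\le\Delta^f(m)+\Delta(m)/n,$$

whence $\mathbb E\,\widehat{\mathrm{pen}}(m)\le(1+\kappa^2)\,\mathrm{pen}(m)$. The decomposition in Section 5.2 gives $\mathbb E\|\hat f_m-f_m\|^2\le\mathrm{pen}_1(m)+4\|f_m\|^2$. Finally, $\|f_1\|^2\le1=1/M$, and $\|f_m\|^2\le\Delta^f(m)\le\mathrm{pen}_2(m)/(16\kappa^2\log2)$ for $m\ge2$. So the inequality of Kappus and Mabon, with its remainder $C(1/n+1/M)$, holds in this case too.

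## A Appendix

We use the following form of the inequality of Hoeffding (1963, Theorem 2). If $\bar\xi$ is the average of $L$ independent random variables with values in $[-1,1]$, then $\mathbb P(|\bar\xi-\mathbb E\bar\xi|\ge s)\le2e^{-Ls^2/2}$ for all $s\ge0$.

**Lemma A.1.** *Let $\bar\xi$ be the average of $L$ independent complex random variables of modulus at most $1$, and let $Z=L|\bar\xi-\mathbb E\bar\xi|^2$. Then $\mathbb E(Z-t)_+\le16e^{-t/4}$ for all $t\ge0$, and $\mathbb E[Z^3]\le1536$.*

*Proof.* If $Z>s$, the real or the imaginary part of $\bar\xi-\mathbb E\bar\xi$ exceeds $\sqrt{s/(2L)}$ in absolute value. Hence $\mathbb P(Z>s)\le4e^{-s/4}$. The two expectations are therefore at most $\int_t^\infty4e^{-s/4}ds=16e^{-t/4}$ and $\int_0^\infty12s^2e^{-s/4}ds=1536$. □

**Lemma A.2.** *Let $T=1+|\tilde\psi-\psi|/k_M$. For every $u\in\mathbb R$, the inequalities $(*)$ hold, and $\mathbb E\,T(u)^p\le K$ for $1\le p\le6$.*

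*Proof.* Since $|\tilde\psi|\ge k_M$, we have $\hat\rho\le1$ and

$$|\psi|\vee k_M\le|\tilde\psi|+(T-1)k_M\le T|\tilde\psi|,$$

that is, $\hat\rho\le T\rho$. Moreover,

$$\Big|\frac{f_\varepsilon^*}{\tilde f_\varepsilon^*}-1\Big|\le\Big|\frac\psi{\tilde\psi}-1\Big|=(T-1)\hat\rho.$$

The first step is an equality in (NS). In (RD) it is the inequality $|x-1|\le|x^2-1|$ for $x\ge0$. Bounding $\hat\rho$ by $1$ and by $T\rho$ gives the other two inequalities in $(*)$.

For the moments, note that

$$|\tilde\psi-\psi|\le|\hat\psi-\psi|+2k_M.$$

In (NS) this holds because $|\tilde\psi-\hat\psi|\le2k_M$. In (RD) it holds because $x\mapsto x\vee k_M$ is $1$-Lipschitz and moves the positive number $\psi$ by at most $k_M$.

Put $Z=M|\hat\psi(u)-\psi(u)|^2$. Since $Mk_M^2\ge\kappa^2\log2$, we obtain $T(u)\le3+Z^{1/2}/(\kappa\sqrt{\log2})$. Minkowski's inequality and Lemma A.1 give

$$\big(\mathbb E\,T(u)^6\big)^{1/6}\le3+\frac{1536^{1/6}}{\kappa\sqrt{\log2}}\le3+\frac5\kappa .$$

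The lower moments obey the same bound $K$, because $T\ge1$. □
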